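# A Short Convergence Proof for the Momentum Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Saavedra and Dalmau that the gradients generated by their momentum trust-region algorithm tend to zero. The assumptions are theirs: an objective bounded below with Lipschitz gradient, bounded model matrices, feasible steps with Cauchy decrease, and an angle condition on the momentum. The proof rests on a one-line inequality showing that $Cf-\|\nabla f\|^2$ never increases, for an explicit constant $C$. This replaces the exit-from-a-ball and interlaced-subsequence arguments of trust-region theory. One degenerate case must be excluded, because the statement as printed is false there: a run that stalls forever on an exact tie, which is possible only when the acceptance and contraction thresholds coincide.

## 1 Introduction

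Let $f:\mathbb{R}^n\to\mathbb{R}$ be smooth and possibly non-convex. A basic guarantee for a method applied to

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1}$$

is that the gradients $g_k=\nabla f(x_k)$ tend to zero along the whole sequence of iterates. Saavedra and Dalmau [9] recently gave such a guarantee for a trust-region method that builds each model at a point shifted by a momentum term.

For classical trust-region methods, $\liminf_k\|g_k\|=0$ goes back to Powell [6], and there are two standard routes to the full limit. The argument of Thomas [11], see [2, Theorem 6.4.6], extracts two interlaced subsequences between which the gradient norm crosses two thresholds, and estimates the distance travelled in each crossing. The argument of Shultz, Schnabel and Byrd [10], see [5, Theorem 4.6], places a ball around an iterate, shows that the method leaves it, and sums the decrease up to the first exit, with two cases according to the size of the radii. The proof in [9] adapts the second route. The recent general framework of Rieussec and Bastin also refers to these two arguments for this step [7, Theorem 2.4].

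Shorter proofs are known when the radius is a controlled multiple of $\|g_k\|$, since every accepted step then lowers $f$ by a multiple of $\|g_k\|^2$; see Curtis, Lubberts and Robinson [3], and [8, Corollary 3.3]. The algorithm of [9] does not impose such a relation.

We instead compare the drop in $\|\nabla f\|^2$ with the drop in $f$, one move at a time. The closest idea we know is in the analysis of stochastic gradient descent by Bottou, Curtis and Nocedal [1, Corollary 4.12]. Under additional smoothness, they turn a lower limit into a limit by summing increments of the expected squared gradient norm. Potentials that combine $f$ and $\|\nabla f\|^2$ are also familiar in convex optimization [4]. We are not aware of an earlier use of this device for the standard trust-region radius update.

This note provides:

- a monotone quantity that handles momentum moves and trust-region steps together;
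- a self-contained proof of [9, Theorem 1] under its six assumptions, for every run that does not stall on a tie; and
- an example showing that stalled runs exist and must be excluded.

Section 2 recalls the method and Section 3 contains the proof. Section 4 gives the example and compares the proof with earlier ones.

## 2 The Algorithm

All norms are Euclidean or spectral. The method of [9] maintains an iterate $x_k$, a momentum vector $v_k$, a coefficient $\beta_k$ and a radius $\Delta_k$. We write

$$y_k=x_k+\beta_kv_k,\qquad f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad \tilde g_k=\nabla f(y_k).$$

The point $y_k$ is called $\tilde x_{k+1}$ in [9]. Given a symmetric positive definite matrix $B_k$, the model and the agreement ratio of a trial step $s_k$ are

$$m_k(s)=f(y_k)+\tilde g_k^\top s+\tfrac12 s^\top B_ks,\qquad 
\tilde\rho_k=\frac{f(y_k)-f(y_k+s_k)}{m_k(0)-m_k(s_k)}. \tag{2}$$

**Algorithm 1** (Saavedra and Dalmau). Fix $x_0$, $\Delta_0>0$, $\eta>1$, $0<w<1$ and $0<r_0\le r_1<\frac12\le r_2<1$. Set $v_0=0$ and $\beta_0=0$. For $k=0,1,\dots$:

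1. Compute an approximate minimizer $s_k$ of $m_k$ on $\{\|s\|\le\Delta_k\}$.
2. If $\tilde\rho_k>r_0$, *accept*: set $x_{k+1}=y_k+s_k$ and $v_{k+1}=\beta_kv_k+s_k$, and choose $\beta_{k+1}>0$ with
$$f(x_{k+1}+\beta_{k+1}v_{k+1})\le f_{k+1}+w\beta_{k+1}g_{k+1}^\top v_{k+1}. \tag{3}$$
Otherwise *reject*: set $(x_{k+1},v_{k+1},\beta_{k+1})=(x_k,v_k,\beta_k)$.
3. Set $\Delta_{k+1}=\Delta_k/\eta$ if $\tilde\rho_k<r_1$, set $\Delta_{k+1}=\eta\Delta_k$ if $\tilde\rho_k>r_2$, and set $\Delta_{k+1}=\Delta_k$ otherwise.

The original also imposes an upper bound on $\beta_{k+1}$, which we do not need.

Since the theorem is asymptotic, we omit the stopping test and consider infinite runs. In such a run, **$\tilde g_k\ne0$ for every $k$**. Indeed, if $\tilde g_k=0$, then positive definiteness and Assumption 3 below force $s_k=0$. The ratio (2) is then undefined, and the run ends at the stationary point $y_k$.

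We call a run *stalled* if, from some index on, every step is rejected and the radius is left unchanged. This requires $r_1\le\tilde\rho_k\le r_0$, so it cannot happen when $r_0<r_1$. Nor can it happen if the acceptance test is read as $\tilde\rho_k\ge r_0$. That reading agrees with the proof in [9], whose inequality (31) treats every step with $\tilde\rho_k\ge r_1$ as accepted. Our proof is valid for both tests.

## 3 Convergence analysis

The assumptions and their numbering are those of [9].

**Assumption 1:** $\nabla f$ is Lipschitz continuous with constant $\nu_1>0$.

**Assumption 2:** $\|B_k\|\le\nu_2$ for all $k$.

**Assumption 3:** For some $c_1\in(0,1)$ and all $k$,
$$m_k(0)-m_k(s_k)\ge c_1\|\tilde g_k\|\min\{\Delta_k,\ \|\tilde g_k\|/\|B_k\|\}.$$

**Assumption 4:** $\|s_k\|\le\Delta_k$ for all $k$.

**Assumption 5:** $f$ is bounded below on $\{x: f(x)\le f(x_0)\}$.

**Assumption 6:** For some $c_2\in(0,1)$ and all $k>0$, $\;-g_k^\top v_k\ge c_2\|g_k\|\|v_k\|>0$.

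Put $L=\nu_1+\nu_2$, $u=\min\{r_0c_1,\,wc_2\}$ and $C=2L/u$.

**Theorem 1.** *Under Assumptions 1–6, consider an infinite run of Algorithm 1 that is not stalled (this is automatic if $r_0<r_1$, or if ties are accepted). Then $f_k$ decreases to a finite limit $f^*$, and*

$$\|g_k\|^2\le C\,(f_k-f^*)\quad\text{for all }k.$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* The *path* of the run is the list of points that starts at $x_0=y_0$ and continues with $x_{k+1},y_{k+1}$ for each accepted $k$, in order. A rejection moves neither point, so the path contains every $x_k$ and every $y_k$.

**Step 1: $f$ and $\Phi:=Cf-\|\nabla f\|^2$ are nonincreasing along the path.** Let $k$ be accepted. Assumptions 2 and 3 give the first inequality below, and (3) with Assumption 6 gives the second:

$$f(y_k)-f(x_{k+1})\ge u\|\tilde g_k\|\min\{\Delta_k,\ \|\tilde g_k\|/L\}, \tag{4}$$

$$f(x_{k+1})-f(y_{k+1})\ge u\|g_{k+1}\|\,\|y_{k+1}-x_{k+1}\|. \tag{5}$$

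Thus $f$ is nonincreasing along the path, and it is bounded below there by Assumption 5.

Let $p,q$ be consecutive points of the path, and put $a=\|\nabla f(p)\|$ and $b=\|\nabla f(q)\|$. We have $a-b\le a$, and Assumption 1 gives $a-b\le L\|q-p\|$. Hence

$$\boxed{\,a^2-b^2\ \le\ 2a(a-b)\ \le\ 2La\min\{\|q-p\|,\ a/L\}\ \le\ C\,\big(f(p)-f(q)\big).\,} \tag{6}$$

The last inequality follows from (4) and Assumption 4 for a trust-region step, and from (5) for a momentum move. Inequality (6) says that $\Phi(q)\le\Phi(p)$.

**Step 2: $\inf_k\|\tilde g_k\|=0$.** This is the classical radius argument. Suppose that $\|\tilde g_k\|\ge\epsilon>0$ for all $k$, and let $\delta=\min\{\Delta_0,\,c_1\epsilon/L\}$. Whenever $\Delta_k\le\delta$, Assumptions 1–4 give

$$1-\tilde\rho_k=\frac{\int_0^1\big(\nabla f(y_k+ts_k)-\tilde g_k\big)^\top s_k\,dt-\frac12s_k^\top B_ks_k}{m_k(0)-m_k(s_k)}\le\frac{L\Delta_k^2/2}{c_1\epsilon\Delta_k}\le\frac12, \tag{7}$$

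so the radius is not reduced. By induction, $\Delta_k\ge\delta/\eta$ for all $k$. By (4), each accepted step then lowers $f$ by at least $u\epsilon\delta/\eta$, so only finitely many steps are accepted. Afterwards the radius never grows and, since the run is not stalled, it is divided by $\eta$ infinitely often. This contradicts $\Delta_k\ge\delta/\eta$.

**Step 3: conclusion.** The numbers $\|\tilde g_k\|$ are positive and have infimum zero. Hence the path is infinite, and $\nabla f\to0$ along a subsequence of it. Along the path, $f$ decreases to a finite limit $f^*$, so $f_k\downarrow f^*$. The nonincreasing quantity $\Phi$ tends to $Cf^*$ along the subsequence, so $\Phi\ge Cf^*$ on the whole path. At $x_k$, this reads $\|g_k\|^2\le C(f_k-f^*)$. $\square$

## 4 Example and discussion

**A stalled run.** Take $f(x)=x^2/2$ on $\mathbb{R}$, with

$$r_0=r_1=\tfrac14,\qquad r_2=w=\tfrac12,\qquad \eta=2,\qquad x_0=\Delta_0=8.$$

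Let $B_0=2$ and $B_k=4/7$ for $k\ge1$, and minimize each model exactly.

The first step is $s_0=-4$, with $\tilde\rho_0=24/16$. Thus $x_1=4$, $v_1=-4$ and $\Delta_1=16$. The choice $\beta_1=\frac12$ satisfies (3), is admissible in [9], and gives $y_1=2$. Next,

$$s_1=-\frac72,\qquad \tilde\rho_1=\frac{2-9/8}{7/2}=\frac14 .$$

The strict test rejects this step and the radius is unchanged, so the same iteration repeats forever. Assumptions 1–6 hold with $\nu_1=1$, $\nu_2=2$ and $c_1=c_2=\frac12$, yet $g_k=4$ for all $k\ge1$.

More generally, in any stalled run $g_k$ is eventually constant, and it is nonzero by Assumption 6. Theorem 1 therefore covers exactly those infinite runs for which the conclusion of [9, Theorem 1] is true.

**Discussion.** Step 2 is common to the earlier proofs for this type of radius update; compare [5, Theorem 4.5]. Here it is needed only once, from $k=0$, whereas [9] carries it out inside a ball around each iterate.

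The main saving is in the passage to the full limit. The proofs in [5, 9, 10] require a ball, a first exit index, a comparison of summed step lengths with the ball's radius, and a case distinction on $\Delta_k$. The proofs in [2, 11] require a further argument by contradiction, two thresholds and two interlaced subsequences. Inequality (6) and the convergence of monotone sequences replace these constructions.

The reason is that the two terms in the Cauchy decrease match the two elementary bounds on the drop of the gradient norm. It cannot fall by more than $L$ times the step length, and it cannot fall by more than its own value. Nothing quantitative is lost: inequalities (37)–(38) of [9] give the bound of Theorem 1 with the constant $4\max\{\nu_1,\nu_2\}/u$, which is at least $C$.

**Limitations.** As in [9], the angle condition is assumed rather than enforced by the algorithm. The theorem concerns Algorithm 1, without the additional safeguards used in the experiments of that paper.

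## 5 Conclusion

Under Assumptions 1–6, the quantity $Cf-\|\nabla f\|^2$ is nonincreasing along the path of the momentum trust-region method. In a run that is not stalled, the classical radius argument supplies a subsequence of vanishing gradients, and monotonicity extends this to the whole sequence. If one sets $\beta_k=0$ throughout, then (5) is trivial and Assumption 6 is unnecessary. The same proof then gives the corresponding limit theorem for the classical method without momentum.
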